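# A short proof of consistency for reference curves estimated after dimension-reduction

Claude

*Autonomous unpublished manuscript*

Gannoun, Girard, Guinot and Saracco estimate conditional quantiles by kernel smoothing along a direction which Sliced Inverse Regression (SIR) computes from the same sample. We give an elementary proof of their consistency theorem. The setting is theirs: one index, fixed slices, the linearity condition, independent observations, a continuous covariate density and a continuous conditional distribution function. The kernel is any bounded density with $|v|K(v)\to0$ at infinity, and the bandwidth satisfies $h\to0$ and $nh/\ln n\to\infty$. If the covariate has a finite third moment, the convergence is almost sure at each point where its density is positive. The proof consists of one exponential bound for a fixed direction, which Fubini's theorem carries over to the estimated direction. No uniform convergence theorem for kernel estimators is used.

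Key Words: Conditional quantiles, estimated index, kernel estimation, reference curves, Sliced Inverse Regression (SIR), strong consistency.

## 1 Introduction

Reference curves for a real response $Y$ are formed by a lower and an upper conditional quantile of $Y$ given a covariate $X$. For $X\in\mathbb R^p$, Gannoun, Girard, Guinot and Saracco (hereafter GGGS) first estimate a direction $b$ by the SIR method of Li (1991). They then smooth the indicators $\mathbb I_{\{Y_i\le y\}}$ against the estimated indices $\hat b^TX_i$. Their Theorem 1 states that the resulting distribution function converges in probability, uniformly in $y$. Their Theorem 2 deduces the convergence of its quantiles.

The difficulty is that each index $\hat b^TX_i$ depends on the whole sample. GGGS appeal to uniform convergence theorems for kernel estimators with an observed covariate. This accounts for the random evaluation point $\hat b^Tx$, but not for the random design points $\hat b^TX_i$. A further argument is needed: for the kernels they allow, no convergence rate of $\hat b$ is by itself sufficient (see the Remark in Section 4).

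The closest treatment of estimated design points known to us is that of Forzani, Rodriguez and Sued (2023). Their Theorem 1 requires a twice continuously differentiable kernel with compact support and, for one index, $nh^2\to\infty$. Their Theorem 2 allows $nh/\ln n\to\infty$ for bounded responses, and relies on empirical process theory. It requires a compactly supported kernel of bounded variation, as well as an index density and a regression function which are jointly continuous in the point and the direction. These results cover general estimators of the direction and give further conclusions, but they do not contain the theorem of GGGS.

The proof given here never compares the kernel weights of two different directions. It therefore needs no Taylor expansion, covering argument or maximal inequality. The SIR direction is a function of one sum of independent vectors, and this sum lies in a set of polynomial volume. Put aside a fixed number of observations. For each fixed value of the sum, the other observations give a poor estimate with probability $O(e^{-\gamma nh})$, so the poor values have summable volume. The observations put aside translate the sum by an absolutely continuous vector, and it therefore eventually misses these values.

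Several ingredients are borrowed. The exponential bound follows Chernoff (1952), the treatment of the kernel tails follows Parzen (1962), and the uniformity in $y$ is the argument of Pólya (1920). Transferring small probabilities from a fixed choice to a noisy data-dependent one is the principle behind the max-information bounds of Dwork et al. (2015). The idea that some terms of a sum can serve as noise for the others appears in work on privacy by Duan (2009) and Bhaskar et al. (2011). Our contribution is the null-set form of this argument and its application to SIR.

Section 2 recalls the model and Section 3 the estimator. The assumptions and results are in Section 4, and the Appendix contains the proofs.

## 2 Theoretical dimension-reduction context

Let $X$ have a positive-definite variance matrix $\Sigma$, and put $Z=\Sigma^{-1/2}(X-E(X))$. As in the theorems of GGGS, there is a single index: for some nonzero $\beta\in\mathbb R^p$,

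$$Y\perp X\mid\beta^TX. \tag{1}$$

The linearity condition reads:

**(LC)** $E(X\mid\beta^TX)$ is an affine function of $\beta^TX$.

Fix a partition of the range of $Y$ into slices $\mathcal S_1,\dots,\mathcal S_H$, with probabilities $p_j>0$, and let

$$M=\sum_{j=1}^Hp_jm_jm_j^T,\qquad m_j=E(Z\mid Y\in\mathcal S_j).$$

Following GGGS, we suppose throughout that the rank of $M$ is the number of indices, here one. Let $u$ be a unit eigenvector for its nonzero eigenvalue, and put $b=\Sigma^{-1/2}u$.

Li's (1991) argument shows that $b$ is proportional to $\beta$. Indeed, let $\Pi$ be the orthogonal projector on the line spanned by $\Sigma^{1/2}\beta$. Under **(LC)**, $E(Z\mid\beta^TX)$ equals the least squares predictor $\Pi Z$. Then (1) gives $E(Z\mid Y)=\Pi E(Z\mid Y)$, so every $m_j$ lies on that line. The conditional distribution function of $Y$ given $X=x$ is therefore

$$F(y\mid x)=F(y\mid b^Tx), \tag{2}$$

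where, for real $v$, $F(y\mid v)=P(Y\le y\mid b^TX=v)$. Its quantile of order $\alpha$ is denoted by $q_\alpha(x)$.

## 3 Estimation procedure

### 3.1 SIR estimation step

From observations $(X_i,Y_i)$, $i\le n$, form the empirical versions $\widehat\Sigma$ and $\widehat M$ of $\Sigma$ and $M$. Let $\hat u$ be a leading unit eigenvector of $\widehat M$, signed so that $\hat u^Tu\ge0$, and put $\hat b=\widehat\Sigma^{-1/2}\hat u$.

This computation uses the data only through the sum

$$R_n=\sum_{i=1}^nT_i,\qquad T_i=\Big((\mathbb I_{\{Y_i\in\mathcal S_j\}})_{j\le H},\ (X_i\mathbb I_{\{Y_i\in\mathcal S_j\}})_{j\le H},\ X_iX_i^T\Big).$$

The matrices $\widehat\Sigma^{-1/2}$ and $\widehat M$ are smooth functions of $R_n/n$ near $E(T_1)$, and the leading eigenvalue of $M$ is simple. Hence there are a bounded open neighbourhood $U$ of $E(T_1)$ and a Lipschitz map $g:U\to\mathbb R^p$ such that

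$$g(E(T_1))=b,\qquad \hat b=g(R_n/n)\quad\text{whenever }R_n/n\in U. \tag{3}$$

### 3.2 Conditional quantile estimation step

For a kernel $K$, a bandwidth $h=h_n$ and a point $x$, define the weights in direction $c\in\mathbb R^p$ by

$$w_i(c)=K\{c^T(x-X_i)/h\}.$$

The estimators of GGGS are

$$F_n(y\mid\hat b^Tx)=\frac{\sum_{i=1}^nw_i(\hat b)\,\mathbb I_{\{Y_i\le y\}}}{\sum_{i=1}^nw_i(\hat b)},\qquad q_{n,\alpha}(\hat b^Tx)=\inf\{y:F_n(y\mid\hat b^Tx)\ge\alpha\}. \tag{4}$$

The quantiles of orders $1-\alpha$ and $\alpha$ give the estimated reference curves.

## 4 Asymptotic properties

**Assumptions**

**(A1)** The pairs $(X_i,Y_i)$, $i\ge1$, are independent copies of $(X,Y)$, and $E\|X\|^3<\infty$.

**(A2)** $K$ is a bounded Borel probability density on $\mathbb R$, and $|v|K(v)\to0$ as $|v|\to\infty$.

**(A3)** $h\to0$ and $nh/\ln n\to\infty$.

**(A4)** $X$ has a continuous density $f$, and $f(x_0)>0$ for some $x_0$ with $b^Tx_0=b^Tx$ (for instance, $f(x)>0$).

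**(A5)** $F(\cdot\mid b^Tx)$ is continuous, and so is $F(y\mid\cdot)$ for each $y$.

**(A6)** For the given $\alpha\in(0,1)$, the equation $F(y\mid b^Tx)=\alpha$ has exactly one solution.

**Comments on the Assumptions.** The numbering is that of GGGS. Their conditions on the first two moments of $K$ are not needed. Three points which their list leaves implicit have been written out.

*i)* Their (A1) mentions only stationarity, but independence is the standing assumption of their Section 3. Stationarity alone would allow all the observations to be equal.

*ii)* They assume finite moments without naming an order, and start from the rate $\hat b-b=O_P(n^{-1/2})$, whose usual derivation takes four moments. Three suffice here. If that rate is granted, two suffice for their conclusion in probability (see the Remark in the Appendix).

*iii)* They state (2) for $x$ in the sample space, and the positivity in **(A4)** makes this precise. It holds for almost every value of $X$, and it cannot be dropped. For example, take $p=1$, $x=0$, $f(z)\le|z|$, $K$ uniform on $[-1,1]$ and $h=n^{-2/3}$. Since $nh^2\to0$, the ratio in (4) is $0/0$ with probability tending to one.

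**Theorem 1** *In the setting of Section 2, assume **(LC)** and **(A1)**–**(A5)** at a fixed point $x$. Then, almost surely, the denominator in (4) is positive for all large $n$, and*

$$\sup_{y\in\mathbb R}\big|F_n(y\mid\hat b^Tx)-F(y\mid x)\big|\longrightarrow0.$$

**Theorem 2** *If **(A6)** holds as well, then $q_{n,\alpha}(\hat b^Tx)\to q_\alpha(x)$ almost surely.*

In particular, both limits hold in probability. Replacing $\hat b$ by $-\hat b$ amounts to using the kernel $K(-\,\cdot)$, which also satisfies **(A2)**. The theorems therefore hold for any data-dependent choice of the sign of $\hat u$.

**Remark.** Any proof must use more about $\hat b$ than its distance to $b$. Let $O\subset\mathbb R$ be a symmetric dense open set of measure less than one, and let $K$ be the uniform density on $[-1,1]\setminus O$. This kernel meets all the conditions of GGGS. Almost surely every $X_i$ differs from $x$, so the set

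$$\{c:\ c^T(x-X_i)/h\in O\text{ for all }i\le n\}$$

is open and dense. Enumerate $\mathbb Q^p$, and let $\tilde b$ be the first point which lies in this set and within $e^{-n}$ of $b$. Then $\tilde b$ converges exponentially fast, yet all the weights $w_i(\tilde b)$ vanish.

## APPENDIX

We use two textbook facts.

**(MZ)** If $T_1,T_2,\dots$ are independent and identically distributed with $E\|T_1\|^{3/2}<\infty$, then $n^{-1}\sum_{i\le n}T_i-E(T_1)=o(n^{-1/3})$ almost surely (Marcinkiewicz and Zygmund (1937)).

**(W)** Divide $k\ge H+p$ independent $\mathcal N(0,I_p)$ vectors $z_i$ into $H$ fixed nonempty groups, with sizes $k_j$ and sums $s_j$. Then $\sum_iz_iz_i^T-\sum_js_js_j^T/k_j$ is independent of $(s_1,\dots,s_H)$. Its law is Wishart with $k-H$ degrees of freedom, and has a density on the space $\mathrm{Sym}_p$ of symmetric matrices (Anderson (2003), Chapters 3 and 7).

### Proof of Theorem 1

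Fix $y\in\mathbb R$, $\varepsilon\in(0,1)$ and $\sigma\in\{-1,1\}$, and put

$$\xi_i=\varepsilon+\sigma\{\mathbb I_{\{Y_i\le y\}}-F(y\mid x)\},\qquad A=\sup K,\qquad r_n=n^{-1/3}.$$

Note that $|\xi_i|\le2$. It is enough to prove that, almost surely,

$$\sum_{i=1}^nw_i(\hat b)\,\xi_i>0\quad\text{for all large }n. \tag{5}$$

Indeed, adding (5) for the two signs shows that the denominator in (4) is positive. Dividing by it gives $|F_n(y\mid\hat b^Tx)-F(y\mid x)|<\varepsilon$, whence almost sure convergence for each $y$. Given an integer $L\ge2$, **(A5)** provides points $y_l$ with $F(y_l\mid x)=l/L$ for $0<l<L$. By monotonicity, the supremum of the error over $y$ exceeds its maximum over these points by at most $1/L$. Letting $L\to\infty$ gives the theorem.

**Step 1: a fixed direction.** *There are $t,\gamma>0$ such that, for all large $n$ and all $c$ with $\|c-b\|\le r_n$,*

$$E\exp\{-t\,w_1(c)\,\xi_1\}\le1-\gamma h. \tag{6}$$

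We drop the subscript 1 and write $w=w(c)$. All the bounds below are uniform in $c$.

The density $\varphi_c(v)$ of $c^T(x-X)$ is $\|c\|^{-1}$ times the integral of $f$ over the hyperplane $\{z:c^T(x-z)=v\}$. By **(A4)**, $f$ is bounded away from zero on a ball centred at $x_0$. For $(c,v)$ near $(b,0)$, the hyperplane passes within half a radius of $x_0$, so $\varphi_c(v)\ge2\kappa$ for a constant $\kappa>0$. Hence, for large $n$,

$$E(w)=h\int K(v)\varphi_c(hv)\,dv\ge\kappa h. \tag{7}$$

By **(A5)**, choose $\delta>0$ such that $|F(y\mid v)-F(y\mid b^Tx)|\le\varepsilon/2$ when $|v-b^Tx|\le2\delta$. Let $D=\{|b^T(x-X)|>2\delta\}$. By (2), $E(\xi\mid X)\ge\varepsilon/2-\mathbb I_D$. On $D$, either $|c^T(x-X)|>\delta$ or $r_n\|x-X\|>\delta$. Therefore

$$E(w\mathbb I_D)\le\sup_{|v|>\delta/h}K(v)+A\,P(r_n\|x-X\|>\delta)=o(h). \tag{8}$$

Here the first term is $o(h)$ by **(A2)**, and the second is $O(1/n)=o(h)$ by Markov's inequality and **(A3)**.

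Take $t=\varepsilon/(16A)$, so that $|tw\xi|\le1$ and $(tw\xi)^2\le t\varepsilon w/4$. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$,

$$E(e^{-tw\xi})\le1-\frac{t\varepsilon}2E(w)+tE(w\mathbb I_D)+\frac{t\varepsilon}4E(w)\le1-\frac{t\varepsilon\kappa}4h+o(h),$$

by (7) and (8). This proves (6) with $\gamma=t\varepsilon\kappa/8$.

**Step 2: the first observations.** The sums $R_n$ belong to the group $\Gamma=\mathbb Z^H\times\mathbb R^{pH}\times\mathrm{Sym}_p$. Let $\lambda$ be the product of counting measure on the first factor and Lebesgue measure on the other two. It is translation invariant. Fix $k\ge H+p$, and let $\Omega_k$ be the event that every slice contains one of $Y_1,\dots,Y_k$. We claim that, *for every Borel set $N\subset\Gamma$,*

$$\lambda(N)=0\quad\Longrightarrow\quad P(\Omega_k\cap\{R_k\in N\})=0. \tag{9}$$

There are finitely many ways to allocate $1,\dots,k$ to the slices with no slice left empty. Fix one, with groups $I_1,\dots,I_H$. When it occurs, the first component of $R_k$ is constant and the other two equal $\Phi(X_1,\dots,X_k)$, where

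$$\Phi(z_1,\dots,z_k)=\Big(\big(\textstyle\sum_{i\in I_j}z_i\big)_{j\le H},\ \sum_{i\le k}z_iz_i^T\Big).$$

For independent standard normal $z_i$, the group sums have a joint density, so $\Phi(z_1,\dots,z_k)$ has a density by **(W)**. The normal law has the same null sets as Lebesgue measure. Thus the inverse image under $\Phi$ of a Lebesgue-null set is Lebesgue-null. Since $(X_1,\dots,X_k)$ has a density, (9) follows.

**Step 3: the estimated direction.** For $n>k$, define

$$G_n=\{s\in\Gamma:\ s/n\in U,\ \|g(s/n)-b\|\le r_n\},$$

$$B_n=\Big\{s\in G_n:\ \sum_{i=k+1}^nw_i(g(s/n))\,\xi_i\le2kA\Big\}.$$

The set $G_n$ is deterministic, and $\lambda(G_n)=O(n^m)$ for some $m$ because $U$ is bounded. The condition $s\in B_n$ is jointly Borel in $s$ and the observations. For large $n$ and each $s\in G_n$, Markov's inequality and (6) give

$$P(s\in B_n)\le e^{2kAt}(1-\gamma h)^{n-k}.$$

By Fubini's theorem, $E\lambda(B_n)=O(n^me^{-\gamma nh})$, which is summable by **(A3)**. So $\sum_n\lambda(B_n)<\infty$ almost surely. By translation invariance and the Borel–Cantelli lemma for $\lambda$, the set

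$$N=\{s\in\Gamma:\ s+T_{k+1}+\dots+T_n\in B_n\text{ for infinitely many }n\}$$

is almost surely $\lambda$-null.

Now $N$ depends only on the observations of index greater than $k$, which are independent of the first $k$. Conditioning on them and applying (9), we find that $R_k\notin N$ almost surely on $\Omega_k$. In other words,

$$\text{almost surely on }\Omega_k,\quad R_n\notin B_n\ \text{ for all large }n. \tag{10}$$

On the other hand, (3) and **(MZ)** show that almost surely $R_n\in G_n$ for all large $n$. Whenever $R_n\in G_n\setminus B_n$, we have $\hat b=g(R_n/n)$ and

$$\sum_{i=1}^nw_i(\hat b)\,\xi_i\ge\sum_{i=k+1}^nw_i(\hat b)\,\xi_i-2kA>0.$$

Thus (5) holds almost surely on $\Omega_k$. Since $P(\Omega_k)\to1$ as $k\to\infty$, the proof is complete. ∎

### Proof of Theorem 2

This is the usual inversion argument, also used by GGGS. Write $q=q_\alpha(x)$ and let $\varepsilon>0$. By **(A6)**,

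$$F(q-\varepsilon\mid x)<\alpha<F(q+\varepsilon\mid x).$$

Once the supremum in Theorem 1 is small enough, the same strict inequalities hold for $F_n(\cdot\mid\hat b^Tx)$. They imply $|q_{n,\alpha}(\hat b^Tx)-q|\le\varepsilon$. ∎

**Remark.** Suppose that the third moment in **(A1)** is replaced by $E\|X\|^2<\infty$ and $\hat b-b=O_P(n^{-1/2})$. Take $r_n=\sqrt h$. Then (8) still holds, because a finite second moment gives $P(\|x-X\|^2>\delta^2/h)=o(h)$. The proof of (10) is unchanged. Moreover $P(R_n\in G_n)\to1$, by the law of large numbers and because $nh\to\infty$. Hence the inequality in (5) holds with probability tending to one, and both theorems hold in probability.

## REFERENCES

Anderson, T. W. (2003), *An Introduction to Multivariate Statistical Analysis*, third edition, Wiley.

Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S., and Thakurta, A. (2011), "Noiseless Database Privacy", *Advances in Cryptology – ASIACRYPT 2011*, Springer.

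Chernoff, H. (1952), "A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations", *The Annals of Mathematical Statistics*, 23, 493-507.

Duan, Y. (2009), "Privacy without Noise", *Proceedings of the 18th ACM Conference on Information and Knowledge Management*.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015), "Generalization in Adaptive Data Analysis and Holdout Reuse", arXiv:1506.02629.

Forzani, L., Rodriguez, D., and Sued, M. (2023), "Asymptotic Results for Nonparametric Regression Estimators after Sufficient Dimension Reduction Estimation", arXiv:2306.10537.

Gannoun, A., Girard, S., Guinot, C., and Saracco, J., "Dimension-reduction in Reference Curves Estimation", manuscript. All comments and numbering above refer to this text. See also, by the same authors, "Sliced Inverse Regression in Reference Curves Estimation", hal-00724646.

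Li, K. C. (1991), "Sliced Inverse Regression for Dimension Reduction" (with discussion), *Journal of the American Statistical Association*, 86, 316-342.

Marcinkiewicz, J., and Zygmund, A. (1937), "Sur les Fonctions Indépendantes", *Fundamenta Mathematicae*, 29, 60-90.

Parzen, E. (1962), "On Estimation of a Probability Density Function and Mode", *The Annals of Mathematical Statistics*, 33, 1065-1076.

Pólya, G. (1920), "Über den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung und das Momentenproblem", *Mathematische Zeitschrift*, 8, 171-181.
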